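\documentclass[3p,fleqn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}[theorem]{Method}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\journal{}

\begin{document}

\begin{frontmatter}
\title{On semi-convergence of GSTS iteration methods for singular saddle-point problems: a short proof with corrected parameter conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dou, Yang and Wu [arXiv:1402.5480] gave parameter conditions for the semi-convergence of the \emph{generalized skew-Hermitian triangular splitting} (GSTS) iteration on consistent singular saddle-point systems with a Hermitian positive definite leading block. They treated definite and singular approximations $B$ of the Schur complement separately. We give one short proof for both cases. It applies whenever $B$ is Hermitian positive semi-definite and its null space lies in that of the Schur complement, and it needs only the spectral theorem and the trace and determinant of a $2\times2$ matrix. The original statements omit the restriction $\tau<2$ on the step parameter, and an example shows that they fail without it. With this restriction added, we prove that the conditions, imposed at the positive eigenvalues of the preconditioned Schur complement, are necessary as well as sufficient.

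\noindent\emph{MSC:} 65F08; 65F10; 65F20
\end{abstract}
\begin{keyword}
singular saddle-point problems; skew-Hermitian triangular splitting; iteration method; semi-convergence; Moore-Penrose inverse
\end{keyword}
\end{frontmatter}

\section{Introduction}
We are concerned with linear systems of the saddle-point form
\begin{equation}\label{sys}
\mathcal{A}u\equiv\begin{pmatrix}M&E\\-E^{*}&0\end{pmatrix}\begin{pmatrix}u_1\\u_2\end{pmatrix}=\begin{pmatrix}f_1\\f_2\end{pmatrix}\equiv f.
\end{equation}
Throughout, $M\in\mathbb{C}^{p\times p}$ is Hermitian positive definite, $E\in\mathbb{C}^{p\times q}$ has $\rank(E)<q\le p$, and $f\in\range(\mathcal{A})$. The system is therefore singular and consistent. Discretized Stokes equations for an enclosed flow are a typical source of such systems; see the survey \cite{BGL}.

Stationary methods for the case where $E$ has full column rank include the SOR-like method \cite{GWY}, the generalized SOR (GSOR) method \cite{BPW}, and the generalized skew-Hermitian triangular splitting (GSTS) method of Krukier et al.\ \cite{KKR}. Zheng et al.\ \cite{ZBY} carried GSOR over to rank deficient $E$, and Dou et al.\ \cite{DYW} did so for GSTS. With $B^{\dag}$ denoting the Moore-Penrose inverse of $B$, the iteration in \cite[(1.2)--(1.4)]{DYW} reads as follows.

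\begin{method}[The GSTS iteration method]\label{met}
Choose real parameters $\omega_1$, $\omega_2$ and $\tau>0$, and an approximation $B\in\mathbb{C}^{q\times q}$ of the Schur complement $S_M=E^*M^{-1}E$. Starting from $u_1^{(0)}\in\mathbb{C}^p$ and $u_2^{(0)}\in\mathbb{C}^q$, set, for $k=0,1,2,\ldots$,
\begin{align}
u_2^{(k+1)}&=u_2^{(k)}+\tau B^{\dag}\left[\omega_1E^*M^{-1}\bigl(f_1-Eu_2^{(k)}\bigr)+(1-\omega_1)E^*u_1^{(k)}+f_2\right],\label{it2}\\
u_1^{(k+1)}&=(1-\tau)u_1^{(k)}+M^{-1}\left[E\bigl((\omega_2-\tau)u_2^{(k)}-\omega_2u_2^{(k+1)}\bigr)+\tau f_1\right].\label{it1}
\end{align}
\end{method}

The main results of \cite{DYW} assert semi-convergence, under explicit conditions on the parameters, when $B$ is Hermitian positive definite (Theorem 3.3 there) and when $B=E^*P^{-1}E$ with $P$ Hermitian positive definite (Theorem 4.4 there). The two proofs rest on two general semi-convergence criteria \cite{BP,Cao}. Each establishes an index condition, splits off a nonsingular problem by a singular value decomposition, and then invokes the convergence theorem of \cite{KKR}. The second also needs a null space identity. Checking an index condition and a pseudo-spectral radius has remained the usual route for related methods, e.g., \cite{SR,AS}, and we know of no other proof for GSTS.

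In this work we treat both choices at once, assuming only that
\begin{equation}\label{hyp}
B\text{ is Hermitian positive semi-definite and }\nul(B)\subseteq\nul(E).
\end{equation}
We follow the errors in $Mu_1$ and $Eu_2$. They lie in the same space $\mathbb{C}^p$, and neither sees the null space of $\mathcal{A}$. One eigenvector basis of $\mathbb{C}^p$ splits their recurrence into $2\times2$ recurrences, and $u_2^{(k)}$ then converges because its increments are summable. No semi-convergence criterion, index computation or theorem on the nonsingular case is used.

The argument also shows that Theorems 3.3 and 4.4 of \cite{DYW} need the additional hypothesis $\tau<2$. (All references to \cite{DYW} are to the arXiv text.) We prove both theorems for $\tau<2$, and we prove that the method is never semi-convergent for $\tau\ge2$. Thus every case in which their conclusion is true is covered.

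The ingredients have precedents. Reduction to $2\times2$ blocks, or to one quadratic equation per eigenvalue, goes back to SOR theory \cite{Young} and is standard for saddle-point iterations \cite{GWY,BPW}. The restriction $\tau<2$ is the counterpart of the familiar bound on the GSOR relaxation parameter \cite{BPW,ZBY}. The remaining parameter bounds are those that \cite{DYW} takes from \cite{KKR}. Studying a singular iteration modulo the null space is the idea of quotient convergence; see \cite{Cao}. A related direct treatment of rank deficient constraints, for primal-dual gradient methods, appears in \cite{AlS}. Our contribution is the short combined argument and the corrected, exact parameter range.

Section \ref{sec2} contains two elementary lemmas, and Section \ref{sec3} proves the semi-convergence theorem. Section \ref{sec4} restates it in the notation of \cite{DYW}. Section \ref{sec5} gives the counterexample, and Section \ref{sec6} concludes.

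\section{Basic concepts and lemmas}\label{sec2}
Method \ref{met} is \emph{semi-convergent} if its iterates converge to a solution of \eqref{sys} from every initial guess. We recall that the powers of a square matrix $G$ tend to zero if and only if its spectral radius satisfies $\rho(G)<1$, and that they then decay geometrically.

Assume \eqref{hyp}, and consider the eigenvalue problem
\begin{equation}\label{eig}
EB^{\dag}E^*v=\mu Mv,\qquad 0\ne v\in\mathbb{C}^p.
\end{equation}
By the spectral theorem for $M^{-1/2}EB^{\dag}E^*M^{-1/2}$, its eigenvalues are real and nonnegative, and its eigenvectors span $\mathbb{C}^p$. Zero is an eigenvalue, because $\rank(E)<p$.

\begin{lemma}\label{lem1}
An eigenpair $(\mu,v)$ of \eqref{eig} has $\mu=0$ if and only if $E^*v=0$.
\end{lemma}
\begin{proof}
We have $\mu\,v^*Mv=(E^*v)^*B^{\dag}(E^*v)$. By \eqref{hyp}, $E^*v$ belongs to $\range(B)$, on which $B^{\dag}$ is positive definite.
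\end{proof}

Put $\tilde\omega=(\omega_1-1)(\omega_2-1)$ and
\begin{equation}\label{H}
H(\mu)=\begin{pmatrix}1&-\omega_2\mu\\0&\mu\end{pmatrix}\begin{pmatrix}1&1\\\omega_1-1&\omega_1\end{pmatrix}.
\end{equation}
For $\mu>0$, define, with the principal square root,
\begin{equation}\label{t}
t(\mu)=\re\frac{s-\sqrt{s^2-4\mu}}{\mu},\qquad\text{where } s=1+(1-\tilde\omega)\mu.
\end{equation}

\begin{lemma}\label{lem2}
Let $\mu>0$ and $\tau>0$. Then $H(\mu)$ is nonsingular, and $\rho(I-\tau H(\mu))<1$ if and only if $\tau<t(\mu)$.
\end{lemma}
\begin{proof}
The matrix $H(\mu)$ has determinant $\mu$ and trace $1+(\omega_1+\omega_2-\omega_1\omega_2)\mu=s$. Its two eigenvalues $\theta$ therefore satisfy $2/\theta=(s\pm\sqrt{s^2-4\mu})/\mu$, and $t(\mu)$ is the smaller of the two values of $\re(2/\theta)$. The claim follows from
\[
|1-\tau\theta|^2=1-\tau|\theta|^2\bigl(\re(2/\theta)-\tau\bigr).\qedhere
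\]
\end{proof}

\section{The semi-convergence of GSTS method}\label{sec3}
Fix a solution $(\bar u_1,\bar u_2)$ of \eqref{sys}, and let
\[
x^{(k)}=M\bigl(u_1^{(k)}-\bar u_1\bigr),\qquad y^{(k)}=E\bigl(u_2^{(k)}-\bar u_2\bigr).
\]
Substituting $f_1=M\bar u_1+E\bar u_2$ and $f_2=-E^*\bar u_1$ turns \eqref{it2} and \eqref{it1} into
\begin{align}
u_2^{(k+1)}-u_2^{(k)}&=-\tau B^{\dag}E^*M^{-1}\bigl[(\omega_1-1)x^{(k)}+\omega_1y^{(k)}\bigr],\label{e2}\\
x^{(k+1)}-x^{(k)}&=-\tau\bigl(x^{(k)}+y^{(k)}\bigr)-\omega_2\bigl(y^{(k+1)}-y^{(k)}\bigr).\label{e1}
\end{align}
Let $(\mu,v)$ be an eigenpair of \eqref{eig}, so that $v^*EB^{\dag}E^*M^{-1}=\mu v^*$. Multiply \eqref{e2} by $v^*E$ and \eqref{e1} by $v^*$. For the scalars $\xi_k=v^*x^{(k)}$ and $\eta_k=v^*y^{(k)}$, this gives
\[
\eta_{k+1}-\eta_k=-\tau\mu\bigl[(\omega_1-1)\xi_k+\omega_1\eta_k\bigr],\qquad
\xi_{k+1}-\xi_k=-\tau(\xi_k+\eta_k)-\omega_2(\eta_{k+1}-\eta_k),
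\]
that is,
\begin{equation}\label{rec}
\begin{pmatrix}\xi_{k+1}\\\eta_{k+1}\end{pmatrix}=\bigl(I-\tau H(\mu)\bigr)\begin{pmatrix}\xi_k\\\eta_k\end{pmatrix}.
\end{equation}
If $\mu=0$, then $v^*E=0$ by Lemma \ref{lem1}, and so
\begin{equation}\label{rec0}
\eta_k=0,\qquad \xi_k=(1-\tau)^k\xi_0.
\end{equation}

\begin{theorem}\label{main}
Let $B$ satisfy \eqref{hyp}, and let $\omega_1,\omega_2\in\mathbb{R}$ and $\tau>0$. The GSTS method for the singular consistent system \eqref{sys} is semi-convergent if and only if
\begin{equation}\label{cond}
\tau<2\quad\text{and}\quad\tau<t(\mu)\ \text{ for every positive eigenvalue $\mu$ of \eqref{eig}}.
\end{equation}
\end{theorem}
\begin{proof}
Suppose that \eqref{cond} holds. For every eigenvector $v$, the sequences $\xi_k$ and $\eta_k$ decay geometrically, by \eqref{rec0} if $\mu=0$ and by \eqref{rec} and Lemma \ref{lem2} if $\mu>0$. Since the eigenvectors span $\mathbb{C}^p$, the vectors $x^{(k)}$ and $y^{(k)}$ decay geometrically too. In particular, $u_1^{(k)}\to\bar u_1$ and $Eu_2^{(k)}\to E\bar u_2$, so $\mathcal{A}u^{(k)}\to f$. By \eqref{e2}, the increments of $u_2^{(k)}$ are summable. Hence $u^{(k)}$ converges, and its limit solves \eqref{sys}.

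Conversely, suppose that the iterates converge from every initial guess. Taking $\mu=0$ and $\xi_0\neq0$ in \eqref{rec0} gives $\tau<2$. If $\mu>0$, then $v^*M$ and $v^*E$ are both nonzero, so $(\xi_0,\eta_0)$ can be prescribed freely. The limit of \eqref{rec} lies in $\nul(H(\mu))=\{0\}$. Thus $\rho(I-\tau H(\mu))<1$, and Lemma \ref{lem2} gives $\tau<t(\mu)$.
\end{proof}

\section{The semi-convergence conditions for the two choices of matrix $B$}\label{sec4}
It remains to express \eqref{cond} in the notation of \cite{DYW}. A Hermitian positive definite $B$ satisfies \eqref{hyp} trivially. So does $B=E^*P^{-1}E$ with $P$ Hermitian positive definite, since $w^*Bw=(Ew)^*P^{-1}(Ew)$.

Let $r=\rank(E)\ge1$, and let the columns of $V_1\in\mathbb{C}^{q\times r}$ be an orthonormal basis of $\range(E^*)$. Define two Hermitian positive definite matrices and their Rayleigh quotients at $0\ne z\in\mathbb{C}^r$ by
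\[
S_r=V_1^*S_MV_1,\qquad B_r=(V_1^*B^{\dag}V_1)^{-1},\qquad
\alpha=\frac{z^*S_rz}{z^*z},\qquad\beta=\frac{z^*B_rz}{z^*z}.
\]
In \cite{DYW}, the columns of $V_1$ are right singular vectors of $E$, and $S_r$ is written $E_r^*\hat M^{-1}E_r$. The pair $(B_r,\beta)$ is written $(\hat B_{11},\beta_1)$ for the first choice of $B$ and $(\hat S_P,\beta_2)$ for the second. With $\sigma=\beta+(1-\tilde\omega)\alpha$, the parameter conditions in Theorems 3.3 and 4.4 of \cite{DYW} are
\begin{equation}\label{old}
\tilde\omega<\frac{\alpha+\beta}{\alpha}\qquad\text{and}\qquad
0<\tau<\begin{cases}\sigma/\alpha,&\text{if }\sigma^2-4\alpha\beta\le0,\\[2pt]
\bigl(\sigma-\sqrt{\sigma^2-4\alpha\beta}\bigr)/\alpha,&\text{if }\sigma^2-4\alpha\beta>0.\end{cases}
\end{equation}
The vector $z$ is left unspecified there. We need \eqref{old} only at the eigenvectors of $B_r^{-1}S_r$.

\begin{theorem}\label{thm2}
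Let $E\neq0$. Let $B$ be Hermitian positive definite, or let $B=E^*P^{-1}E$ with $P$ Hermitian positive definite. The GSTS method for \eqref{sys} is semi-convergent if and only if $\tau<2$ and \eqref{old} holds for every eigenvector $z$ of $B_r^{-1}S_r$. In particular, it is semi-convergent if $\tau<2$ and \eqref{old} holds for all $z\ne0$.
\end{theorem}
\begin{proof}
Put $X=M^{-1}EV_1$ and $Y=B_r^{-1}V_1^*E^*$. Since $E=EV_1V_1^*$, we have $XY=M^{-1}EB^{\dag}E^*$ and $YX=B_r^{-1}S_r$. These two products have the same nonzero eigenvalues. The positive eigenvalues of \eqref{eig} are therefore the numbers $\mu=\alpha/\beta$ with $z$ an eigenvector of $B_r^{-1}S_r$. For such a $\mu$ we have $s=\sigma/\beta$ in \eqref{t}, so the second condition in \eqref{old} is $0<\tau<t(\mu)$. The first is $s>0$, which follows from $t(\mu)>0$. Now apply Theorem \ref{main}.
\end{proof}

\begin{remark}
One may also read $z$ in \eqref{old} as any nonzero second block of an eigenvector of the reduced iteration matrix $\hat{\mathcal{G}}_1$ of \cite{DYW}. This reading is covered too. If $S_rz=\mu B_rz$, then $\hat{\mathcal{G}}_1$ acts on the coefficients $(a,b)$ of the vectors $(a\hat M^{-1}E_rz,\,bz)$ as $I-\tau H(\mu)$. This matrix has an eigenvector with $b=1$, except possibly when $\omega_1=\mu=1$. In that case $t(\mu)=2$, and \eqref{old} follows from $0<\tau<2$.
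\end{remark}

In two situations the restriction $\tau<2$ is already implied by \eqref{old}.

\begin{corollary}\label{cor1}
In Theorem \ref{thm2}, the condition $\tau<2$ may be omitted if $\tilde\omega\le0$, or if $B_r^{-1}S_r$ has an eigenvalue $\mu\ge1$.
\end{corollary}
\begin{proof}
For an eigenvalue $\mu$ of $B_r^{-1}S_r$, the characteristic polynomial $\theta^2-s\theta+\mu$ of $H(\mu)$ takes the value $\tilde\omega\mu$ at $\theta=1$, and the product of its roots is $\mu$. If $\tilde\omega\le0$ or $\mu\ge1$, it therefore has a root with $|\theta|\ge1$. Then $t(\mu)\le\re(2/\theta)\le2$.
\end{proof}

For $B=S_M$ we have $B_r=S_r$, so that $\mu=1$, $s=2-\tilde\omega$ and $s^2-4\mu=\tilde\omega(\tilde\omega-4)$. Corollary \ref{cor1} then yields Corollary 4.5 of \cite{DYW}, with its bounds unchanged, together with the converse.

\begin{corollary}
Let $E\ne0$ and $B=E^*M^{-1}E$. The GSTS method for \eqref{sys} is semi-convergent if and only if one of the following holds:
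\begin{enumerate}
\item[(a)] $0\le\tilde\omega<2$ and $0<\tau<2-\tilde\omega$;
\item[(b)] $\tilde\omega<0$ and $0<\tau<2-\tilde\omega-\sqrt{\tilde\omega(\tilde\omega-4)}$.
\end{enumerate}
\end{corollary}

\section{A numerical example}\label{sec5}
The following example shows that \eqref{old} alone does not ensure semi-convergence for either choice of $B$. Take $p=q=2$ and
\[
M=I,\qquad E=\diag(1,0),\qquad f=0,\qquad\omega_1=\omega_2=2,\qquad\tau=3.
\]
Let $B=4I$, or let $B=E^*P^{-1}E=\diag(4,0)$ with $P=I/4$. In both cases $r=1$, and $\alpha=1$, $\beta=4$ for every $z\neq0$. Hence $\tilde\omega=1$, $\sigma=4$ and $\sigma^2-4\alpha\beta=0$. The conditions \eqref{old} become $1<5$ and $0<\tau<4$, and they are satisfied. However, from $u_1^{(0)}=(0,1)^T$ and $u_2^{(0)}=0$, the iteration \eqref{it2}--\eqref{it1} produces the divergent sequence
\[
u_1^{(k)}=(-2)^k(0,1)^T,\qquad u_2^{(k)}=0.
\]
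The cause is the factor $1-\tau$ in \eqref{rec0}. It belongs to $\nul(E^*)$, which the quotients $\alpha$ and $\beta$ do not detect.

\section{Conclusion}\label{sec6}
For the singular consistent system \eqref{sys} and any $B$ satisfying \eqref{hyp}, the semi-convergence of the GSTS method is decided by the scalar $1-\tau$ and the $2\times2$ matrices $I-\tau H(\mu)$. This gives a single elementary proof of both semi-convergence theorems of \cite{DYW}, once the necessary restriction $\tau<2$ is added. It also shows that the parameter range \eqref{cond} cannot be enlarged. We have not addressed the choice of optimal parameters within that range.

\end{document}
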